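# THE BEST ITERATION BOUND FOR $P_*(\kappa)$-WEIGHTED LINEAR COMPLEMENTARITY PROBLEMS PROVABLE FROM THE COMPLEMENTARITY PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible interior-point algorithms for $P_*(\kappa)$-weighted linear complementarity problems are usually analyzed one Newton step at a time, using only the products $xs$ and the parameter $\kappa$. We determine the leading term of the best iteration bound that such an analysis can give. Any proximity measure, any line search and any matrix-independent right-hand side of the Newton system are allowed. Let $\Lambda$ be the quasihyperbolic distance between the square roots of the initial products and of the positive weights, and let $\rho$ be the ratio of the largest to the smallest of these products and weights. Up to a doubly logarithmic accuracy term, the best bound is $(2+o(1))\kappa\Lambda$ as $\kappa\to\infty$ and $\Lambda/\log 2\rho\to\infty$. For reducing the gap by a factor $\delta\le 1/2$ from a central point, it is $(1+o(1))\kappa\sqrt n\log(1/\delta)$ as $\kappa,n\to\infty$. The dependence on $\kappa$ in the latter problem is linear in every dimension $n\ge3$ for small $\delta$, but not for $n=2$. The lower bounds limit this method of proof. They do not bound the running time on a fixed instance.

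*2020 Mathematics Subject Classification.* Primary: 90C33; Secondary: 90C51.

*Key words and phrases.* Weighted linear complementarity problem, handicap, interior-point algorithm, lower bound, quasihyperbolic distance.

## 1. Introduction

The weighted linear complementarity problem (WLCP) asks for $x,s\ge0$ with $s=Mx+q$ and $xs=\omega$, where $\omega$ is a given weight vector. The case $\omega=0$ is the linear complementarity problem (LCP). Potra [18, 19] used the model for market equilibria and developed interior-point algorithms (IPAs) for monotone and sufficient data.

Chi, Yang and Chen [3] proposed a predictor-corrector IPA for $P_*(\kappa)$-WLCP with $x^0s^0\ge\omega>0$. Their stated bound is $(1+4\kappa)\rho\sqrt n$ times a logarithm, where $\rho=\max x^0s^0/\min\omega$. They suggest trying other functions in the algebraic equivalent transformation (AET) technique of Darvay [4]. We ask how much can be gained by any change of this kind.

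The argument of [3] has a familiar form. One assumes that $xs$ lies in some neighborhood, applies the $P_*(\kappa)$ inequality to the current Newton direction, and concludes that the next products lie in another neighborhood. The polynomial bounds for the predictor-corrector IPAs in [5, 15], the kernel-based IPAs in [13] and the full-Newton step IPA in [21] are obtained in the same way. We call such an argument a *product certificate* (Definition 2.1).

From the work of Kojima et al. [12] until recently, the best bounds were linear in $\kappa$. Ma, Végh and Vladu [14] have now obtained a square-root dependence by using a norm built from the Newton matrix. E.-Nagy and Végh [8] reduce $\kappa$ itself by rescaling $M$. Neither argument is a product certificate. We show that no product certificate has sublinear dependence on $\kappa$ when $n\ge3$.

Several earlier ideas are relevant. Jansen et al. [11] introduced target following in the space of the vectors $\sqrt{xs}$, with errors measured relative to the smallest entry. Todd [20] proposed choosing parameter schedules by a metric on the parameter space, and Nesterov and Todd [17] related Riemannian length to the number of short steps. For monotone LCP, logarithmic dependence on the imbalance of the starting point is known; see [7]. Hildebrand [10] optimized the worst-case analysis of one Newton step for self-concordant functions. The lower bounds in [1, 6, 16] concern fixed linear programs and do not involve $\kappa$.

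TABLE 1. Numbers of Newton steps ($\delta$ is the gap reduction factor)

| Problem | Analysis uses | Bound |
|---|---|---|
| $P_*(\kappa)$-LCP [15, 21] | products | $O((1+\kappa)\sqrt n\log\frac1\delta)$ |
| $P_*(\kappa)$-LCP [14] | products and $M$ | $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}\log\frac1\delta)$ |
| $P_*(\kappa)$-WLCP [3], as stated | products | $(1+4\kappa)\rho\sqrt n$ times a logarithm |
| $P_*(\kappa)$-LCP, Theorem 3.11 | products | $(1+o(1))\kappa\sqrt n\log\frac1\delta$, optimal |
| $P_*(\kappa)$-WLCP, Theorem 3.12 | products | $(2+o(1))\kappa\Lambda$ plus a $\log\log$ term, optimal leading term |

Our contributions are as follows. Optimality always refers to product certificates.

1. For $n\ge3$, $\kappa\ge2$ and any starting point, a certificate for reducing the gap by the factor $\delta$ has at least $(\kappa(\sqrt{n-1}-1)-\frac12)\log\frac1\delta-3\kappa$ steps. For $n=2$ and a central start, $O(\sqrt{1+\kappa}\log\frac2\delta)$ steps suffice.
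2. For all $\kappa\ge0$, all positive $x^0s^0$ and $\omega$, and accuracy at most $\frac12\min\omega$, a certificate for WLCP has at least $\max\{2\kappa,\frac14\}(\Lambda-C\log2\rho)$ steps. Here $\Lambda$ is the distance defined in (6).
3. We give a full-Newton step IPA that attains both leading constants in the limits stated in the abstract. It does not require $x^0s^0\ge\omega$.

Section 2 defines certificates and presents the algorithm. Section 3 proves the bounds, Section 4 gives examples, and Section 5 concludes. Operations on vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the 2-norm. We write $a\vee b$ for the componentwise maximum and $a_+=a\vee0$. The vector $a_{-i}$ is $a$ without its $i$th entry, and $a_{(1)}\le a_{(2)}$ are the two smallest entries of $a$. The letter $C$ denotes absolute constants.

## 2. Product certificates for $P_*(\kappa)$-WLCP

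### 2.1. The problem and the search directions

Let $n\ge2$, $\kappa\ge0$ and $K=1+4\kappa$. A matrix $M\in\mathbb R^{n\times n}$ is a $P_*(\kappa)$-matrix if
$$K\sum_{i\in I_+}p_i(Mp)_i+\sum_{i\in I_-}p_i(Mp)_i\ge0\qquad\text{for all }p\in\mathbb R^n,\tag{1}$$
where $I_+$ and $I_-$ index the positive and the negative terms. We are given $x^0,s^0>0$ with $s^0=Mx^0+q$, and we put $w^0=x^0s^0$.

At a point $x,s>0$, a Newton step with right-hand side $r$ and step length $\alpha$ is
$$-M\Delta x+\Delta s=0,\quad s\Delta x+x\Delta s=r,\qquad (x^+,s^+)=(x,s)+\alpha(\Delta x,\Delta s).\tag{2}$$
For a $P_*(\kappa)$-matrix the linear system has a unique solution [12]. AET functions, kernel functions, first-order predictors and centering correctors correspond to different choices of $r$.

Put $w=xs$, $v=\sqrt w$, $d_x=v\Delta x/x$, $d_s=v\Delta s/s$ and $D=\operatorname{diag}(\sqrt{x/s})$. The system becomes
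$$d_s=\overline Md_x,\qquad d_x+d_s=2z,\qquad\text{where }\overline M=DMD,\quad z=\frac r{2v}.\tag{3}$$
The map $M\mapsto DMD$ is a bijection of the class of $P_*(\kappa)$-matrices. With $y=(d_x-d_s)/2$ we have
$$x^+=\frac xv(v+\alpha z+\alpha y),\quad s^+=\frac sv(v+\alpha z-\alpha y),\quad w^+=(v+\alpha z)^2-\alpha^2y^2.\tag{4}$$

### 2.2. Certificates and the distance between weights

**Definition 2.1.** Let $\mathcal T\subseteq\mathbb R^n_{++}$. A *product certificate of length $N$* from $w^0$ to $\mathcal T$ is a sequence of sets $\mathcal N_0,\dots,\mathcal N_N\subseteq\mathbb R^n_{++}$, with $w^0\in\mathcal N_0$ and $\mathcal N_N\subseteq\mathcal T$, that has the following property. For each $k<N$ and all $x,s>0$ with $xs\in\mathcal N_k$, there is an $r\in\mathbb R^n$ such that, for every $P_*(\kappa)$-matrix $M$, some $\alpha\in\mathbb R$ in (2) gives
$$x^+>0,\qquad s^+>0,\qquad x^+s^+\in\mathcal N_{k+1}.$$
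The least such $N$ is denoted by $N_\kappa(w^0,\mathcal T)$.

Every triple $(M,x,s)$ in the definition is a strictly feasible point of an actual problem, namely the one with $q=s-Mx$. The sets $\mathcal N_k$ are arbitrary, and $\alpha$ may be chosen with full knowledge of $M$.

An invariant involving auxiliary parameters, such as a target or a barrier parameter, is covered by letting $\mathcal N_k$ contain the $w$ that satisfy it for some parameter value. A potential-reduction proof is covered by taking level sets of the potential. Early termination is covered by taking $r=0$.

The definition does not cover right-hand sides computed from $M$, as in higher-order methods. It also does not cover arguments which use that consecutive steps have the same matrix.

We study the two stopping sets
$$\mathcal G_\delta=\{w>0:e^{\mathrm T}w\le\delta\,e^{\mathrm T}w^0\},\qquad \mathcal B_\varepsilon=\{w>0:\|w-\omega\|\le\varepsilon\},$$
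where $0<\delta<1$ and $\omega>0$. For an absolutely continuous curve $u$ in $\mathbb R^n_{++}$, let
$$\mathcal L(u)=\int\frac{\|\dot u\|}{\min u}\,dt,\qquad \mathcal L_+(u)=\int\max\left(\frac{\dot u}{u}\right)_+dt.\tag{5}$$
Let $\operatorname{dist}(a,b)$ be the infimum of $\mathcal L$ over curves from $a$ to $b$. Since $\min u$ is the distance from $u$ to the boundary of the orthant, this is the quasihyperbolic metric of Gehring and Palka [9]. We define
$$\Lambda=\operatorname{dist}(\sqrt{w^0},\sqrt\omega),\qquad \rho=\frac{\max\{\max w^0,\max\omega\}}{\min\{\min w^0,\min\omega\}}.\tag{6}$$
When $w^0\ge\omega$, this $\rho$ is the ratio that occurs in [3].

**Remark 2.2.** Algorithm 1 of [3] updates its target by $\omega(t_{k+1})=(1-\theta t_k)\omega(t_k)$, which keeps the target proportional to $w^0$. Lemma 3.10 of [3] uses $\omega(t)=(1-t)\omega+tw^0$ instead. These formulas disagree in general, so we quote the bound of [3] only for comparison and use none of its lemmas.

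### 2.3. A new IPA for $P_*(\kappa)$-WLCP

A *full step towards* $\bar w>0$ is the step (2) with $\alpha=1$ and $r=2v(\sqrt{\bar w}-v)$. This is Darvay's direction [4]. By (4),
$$w^+=\bar w-y^2,\quad\text{and }x^+,s^+>0\text{ if }y^2<\bar w.\tag{7}$$

The algorithm moves a target $u^2$ along a curve and lets the products lag behind by a deficit $\xi=u^2-xs\ge0$. For large $\kappa$, the relative deficit may reach order $\kappa^{-1/2}$, while each step repairs only an amount of order $\kappa^{-1}$. The repair follows the idea of Blackwell's approachability strategy [2]: its inner product with $\xi$ exceeds that of every possible Newton error $y^2$.

Set
$$c_0=10^5,\qquad\eta=\frac1{\sqrt K+c_0},\qquad\theta=\eta^2.$$
We have not optimized $c_0$, which affects only lower-order terms. For $\pi\ge0$ with $\max\pi=1$, and $0\le\beta\le\frac12$, define
$$h(\pi,\beta)=\begin{cases}2\pi/\|\pi\|,&\|\pi\|\ge4,\\ 2(\pi-\beta e)_+,&\|\pi\|<4.\end{cases}$$

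> **Algorithm 1**
>
> **Input:** $\kappa$, a strictly feasible $(x^0,s^0)$, $\omega>0$, $\varepsilon>0$, and a curve $u$ from $\sqrt{w^0}$ to $\sqrt\omega$.
>
> Let $N_1=\lceil(2+\frac1{2\theta})(\mathcal L(u)+4\mathcal L_+(u))\rceil$. Cut $u$ at points $u^0,\dots,u^{N_1}$ into arcs with equal values of $\mathcal L+4\mathcal L_+$.
>
> **for** $k=0,\dots,N_1-1$ **do**
> - set $m:=\min\{\min u^k,\min u^{k+1}\}$, $\beta:=\theta^{-1}\max((u^{k+1}-u^k)/u^k)_+$ and $\xi:=(u^k)^2-xs$;
> - set $h:=0$ if $\|\xi\|<\eta m^2/2$, and $h:=h(\xi/\max\xi,\beta)$ otherwise;
> - take a full step towards $(u^{k+1})^2-\xi+2\theta m^2h$.
>
> **while** $\|xs-\omega\|>\varepsilon$ **do**
> - set $\xi:=\omega-xs$ and $t:=\min\{1,\theta\min\omega/\|\xi\|\}$;
> - take a full step towards $xs+t\xi$.

FIGURE 1. Algorithm 1

## 3. Analysis of product certificates

After two preliminary lemmas, we prove the lower estimates, analyze Algorithm 1, and combine the results.

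### 3.1. Some technical results

The first inequality below is standard [12]. The second records that an entry of $z$ cannot produce an error of order $K$ in its own coordinate.

**Lemma 3.1.** *Let $M$ be a $P_*(\kappa)$-matrix and $\pi\in[0,1]^n$. Then*
$$\|y\|^2\le K\|z\|^2,\qquad \pi^{\mathrm T}y^2\le\|z\|^2+K\max_i\pi_i\|z_{-i}\|^2.$$

*Proof.* We have $y^2=z^2-d_xd_s$, and in particular $d_xd_s\le z^2$. Apply (1) to $\overline M$ and $d_x$. It gives $-d_x^{\mathrm T}d_s\le4\kappa\sum_{I_+}z_j^2$, which proves the first inequality.

The second is clear if $I_-=\emptyset$. Otherwise let $i$ maximize $\pi_i$ over $I_-$. Since $i\notin I_+$,
$$-\pi^{\mathrm T}(d_xd_s)\le\pi_i\sum_{j\in I_-}|(d_xd_s)_j|\le K\pi_i\sum_{j\in I_+}z_j^2\le K\pi_i\|z_{-i}\|^2.\qquad\square$$

**Lemma 3.2.** *Let $a,b>0$ have all their entries in $[\underline m,\overline m]$, where $\underline m>0$. Then:*

(i) $\sqrt n\,|\log(\|a\|/\|b\|)|\le\operatorname{dist}(a,b)\le2\sqrt n\log(\overline m/\underline m)$.

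(ii) $\operatorname{dist}(a,a\vee a_{(2)}e)\le\log(\overline m/\underline m)$.

(iii) *If $\min a\ge f>0$ and $\min b\ge f'>0$, then*
$$\operatorname{dist}(a,b)\le\frac{\|a-b\|}{\max\{f,f'\}}\left(1+\left|\log\frac f{f'}\right|\right).$$

*Proof.* The lower bound in (i) follows from $\min u\le\|u\|/\sqrt n$. For the upper bound, join $a$ and $b$ to $\overline me$ by the curves $a\vee te$ and $b\vee te$. For (ii), raise the smallest entry alone.

For (iii), use the segment from $a$ to $b$, on which $\min u\ge(1-t)f+tf'$. The case $f=f'$ is immediate. If $\tau=f/f'>1$, the length is at most
$$\frac{\|a-b\|}f\cdot\frac{\tau\log\tau}{\tau-1}\le\frac{\|a-b\|}f(1+\log\tau).$$
The remaining case is symmetric. □

### 3.2. The worst Newton step

The next lemma is the source of both lower bounds. For a suitable matrix, all movement in $n-2$ coordinates is paid for by the other two products, and their sum can grow only slowly. Put
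$$\lambda=\min\left\{6,\frac1{2\kappa}\right\},\qquad\bar\kappa=\max\left\{2\kappa,\frac14\right\},$$
with $\lambda=6$ when $\kappa=0$.

**Lemma 3.3.** *Let $x,s>0$, $r\in\mathbb R^n$, and let $I$ be a set of two indices. There is a $P_*(\kappa)$-matrix $M$ such that, for every $\alpha\in\mathbb R$ with $x^+,s^+>0$, the vector $v^+=\sqrt{w^+}$ satisfies*
$$\sum_{j\in I}w_j^++K\sum_{j\notin I}(v_j^+-v_j)^2\le(1+\lambda)\sum_{j\in I}w_j.\tag{8}$$

*Proof.* If $r=0$, take the identity matrix. Otherwise write $I=\{i,l\}$ with $|z_i|\le|z_l|$. Then $g=\sqrt K\|z_{-i}\|$ is positive. Let $\tau>0$ solve $(\tau-\tau^{-1})g=2z_i$, and define $\overline M$ by
$$(\overline Mp)_j=p_j\quad(j\ne i),\qquad(\overline Mp)_i=\tau^2p_i+2\tau\sqrt K\,\frac{z_{-i}^{\mathrm T}p_{-i}}{\|z_{-i}\|}.$$
Completing the square gives $p_i(\overline Mp)_i\ge-K\|p_{-i}\|^2$. Hence $\overline M$ and $M=D^{-1}\overline MD^{-1}$ are $P_*(\kappa)$-matrices.

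By substitution, the solution of (3) is
$$(d_x)_j=(d_s)_j=z_j\quad(j\ne i),\qquad(d_x)_i=-g/\tau,\qquad(d_s)_i=\tau g.$$
With $\zeta=\alpha z$, a strictly feasible step therefore has
$$v_j^+=v_j+\zeta_j\quad(j\ne i),\qquad w_i^+=w_i+2v_i\zeta_i-K\|\zeta_{-i}\|^2.$$
Let $W=w_i+w_l$. The left-hand side of (8) equals
$$W+2v_i\zeta_i+2v_l\zeta_l-4\kappa\zeta_l^2\ \le\ W+2(v_i+v_l)|\zeta_l|-4\kappa\zeta_l^2.$$
For $\kappa>0$ this is at most $W+(v_i+v_l)^2/(4\kappa)\le W+W/(2\kappa)$.

For every $\kappa\ge0$, the condition $w_i^+>0$ gives $\zeta_l^2<v_i^2+2v_i|\zeta_l|$, so $|\zeta_l|<(1+\sqrt2)v_i$. Since $2v_i(v_i+v_l)\le(1+\sqrt2)W$, the left-hand side is also at most $W+(1+\sqrt2)^2W<7W$. □

Given a certificate of length $N$, apply Lemma 3.3 at each step, with $I$ indexing the two smallest products. We obtain positive vectors $w^k=(v^k)^2\in\mathcal N_k$, starting at $w^0$, such that
$$\sum_{j\in I_k}w_j^{k+1}+K\sum_{j\notin I_k}(v_j^{k+1}-v_j^k)^2\le(1+\lambda)W_k\qquad(0\le k<N).\tag{9}$$
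Here $I_k$ indexes two smallest entries of $w^k$, and $W_k$ is their sum. The next three lemmas hold for every positive sequence satisfying (9).

**Lemma 3.4.** *Let $n\ge3$, $\kappa\ge2$ and $\gamma=\sqrt{n-1}-1$. If $w^N\in\mathcal G_\delta$, then*
$$N\ge\left(\kappa\gamma-\tfrac12\right)\log\tfrac1\delta-3\kappa.$$

*Proof.* Note that $N\ge1$ and $\lambda=1/(2\kappa)$. Define
$$R_k=\sqrt{e^{\mathrm T}w^k-W_k},\qquad\chi_k=\frac{(n-2)W_k}{2R_k^2}\in(0,1],\qquad\tau_k=\left(1-\frac{R_{k+1}}{R_k}\right)_+.$$
Since $R_{k+1}^2\ge\sum_{j\notin I_k}w_j^{k+1}$, the triangle inequality gives $\tau_k^2R_k^2\le\sum_{j\notin I_k}(v_j^{k+1}-v_j^k)^2$. Multiplying (9) by $(n-2)/(2R_k^2)$ and using $K\ge4\kappa$, we get
$$\chi_{k+1}(1-\tau_k)^2+2\kappa(n-2)\tau_k^2\le(1+\lambda)\chi_k.$$
In particular $\tau_k^2\le5/16$, so $-\log(1-\tau_k)\le\tau_k+\tau_k^2$. It also follows that
$$2\kappa(n-2)\tau_k^2\le\chi_k-\chi_{k+1}+\lambda+2\tau_k.$$
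With $S=\sum\tau_k$ and $\nu=N/(2\kappa)$, summation yields
$$2\kappa(n-2)\sum\tau_k^2\le1+\nu+2S.\tag{10}$$

Since $\sum\tau_k^2\ge S^2/N$, we have $(n-2)S^2\le\nu(1+\nu+2S)$. Thus $(n-1)S^2\le(S+\nu+1)^2$, that is, $S\le(\nu+1)/\gamma$. As $n-2=\gamma(\gamma+2)$, (10) now gives $\sum\tau_k^2\le(\nu+1)/(2\kappa\gamma^2)$. Therefore
$$\log\frac{R_0}{R_N}\le\frac{\nu+1}\gamma\left(1+\frac1{2\kappa\gamma}\right).$$
Multiplication by $2\kappa\gamma-1>0$ gives $(2\kappa\gamma-1)\log(R_0/R_N)\le N+2\kappa$.

Finally, $2\log(R_0/R_N)\ge\log\frac1\delta-\log\frac n{n-2}$ and $\gamma\log\frac n{n-2}\le\frac2{\gamma+2}<1$. The claim follows. □

For general weights we must turn (9) into a bound on the distance traveled. The two smallest entries may be very small, so we lift them to a floor. Define
$$f_k=\min\Big\{\max_{l\le k}v^l_{(2)},\ \max_{l\ge k}v^l_{(2)}\Big\},\qquad\hat v^k=v^k\vee f_ke.$$
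The sequence $f_k\ge v^k_{(2)}$ is nondecreasing from $f_0=v^0_{(2)}$ to its maximum $f^*$, and then nonincreasing to $f_N=v^N_{(2)}$. Moreover,
$$f_{k+1}>f_k\ \Rightarrow\ f_{k+1}=v^{k+1}_{(2)},\qquad f_k>f_{k+1}\ \Rightarrow\ f_k=v^k_{(2)}.\tag{11}$$
Put
$$\ell_k=\left|\log\frac{f_{k+1}}{f_k}\right|,\qquad V=\sum_{k<N}\ell_k,\qquad\sigma_k=\frac1{f_k}\Big(\sum_{j\notin I_k}(v_j^{k+1}-v_j^k)^2\Big)^{1/2}.$$
Write $\hat v^{k+1}-\hat v^k=A^k+B^k$, where $B_j^k=(v_j^{k+1}-f_k)_+$ for $j\in I_k$ and $B^k_j=0$ otherwise.

**Lemma 3.5.** *The following estimates hold.*

(i) *$\sigma_k<4$, and $v_j^{k+1}<4f_k$ for $j\in I_k$.*

(ii) $\|A^k\|\le(\sigma_k+2\min\{1,\ell_k\})\max\{f_k,f_{k+1}\}$.

(iii) $\displaystyle\sum_{k<N}\left(\sigma_k+\frac{\|B^k\|_1}{2f_k}\right)\le\frac N{\bar\kappa}+V+\frac12$.

*Proof.* (i) The right-hand side of (9) is at most $14f_k^2$.

(ii) For $j\in I_k$ we have $\hat v_j^k+B_j^k=v_j^{k+1}\vee f_k$, so $|A_j^k|\le|f_{k+1}-f_k|$. By (11), replacing the larger of the two floors by the smaller changes at most one entry of the corresponding lifted vector. Hence $|A_j^k|\le|v_j^{k+1}-v_j^k|$ for $j\notin I_k$, except for at most one index, where $|f_{k+1}-f_k|$ must be added. Thus
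$$\|A^k\|\le\sigma_kf_k+\sqrt3\,|f_{k+1}-f_k|.$$
Now use $|f_{k+1}-f_k|\le\min\{1,\ell_k\}\max\{f_k,f_{k+1}\}$.

(iii) Let $\psi_k=W_k/f_k^2\in(0,2]$. The function $t\mapsto\min\{\exp(2t),1\}$ is nondecreasing and 2-Lipschitz, so
$$\psi_{k+1}\le\sum_{j\in I_k}\min\left\{\frac{w_j^{k+1}}{f_{k+1}^2},1\right\}\le\sum_{j\in I_k}\min\left\{\frac{w_j^{k+1}}{f_k^2},1\right\}+4\ell_k.$$
Also $w_j^{k+1}\ge\min\{w_j^{k+1},f_k^2\}+2f_kB_j^k$ for $j\in I_k$. Dividing (9) by $f_k^2$ gives
$$K\sigma_k^2+\frac{2\|B^k\|_1}{f_k}\le2\lambda+\psi_k-\psi_{k+1}+4\ell_k.$$
Divide by 4, use $\sigma_k\le1/K+K\sigma_k^2/4$ and $1/K+\lambda/2\le1/\bar\kappa$, and sum over $k$. □

The moves $B^k$ appear in (iii) with the coefficient $\frac12$ only. To keep the sharp constant, we collect many of them and perform them together.

**Lemma 3.6.** *Let the entries of $v^0$ and $v^N$ lie in $[\underline m,\overline m]$, where $\underline m>0$, and let $\varrho=(\overline m/\underline m)^2$. Then*
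$$\operatorname{dist}(v^0,v^N)\le N/\bar\kappa+160\log\varrho+61.$$

*Proof.* Split $\{0,\dots,N\}$ into *phases*, the maximal intervals on which $\lfloor\log_2f_k\rfloor$ is constant. Since $f_k$ is unimodal, the number of phases is $J\le3+2V$.

Consider a phase $\{k_1,\dots,k_2\}$, on which $F/2\le f_k<F$. Define backwards
$$\tilde v^{k_2}=\hat v^{k_2},\qquad\tilde v^k=\hat v^k\vee(\tilde v^{k+1}-|A^k|)\quad(k_1\le k<k_2).$$
We claim that
$$|\tilde v^{k+1}-\tilde v^k|\le|A^k|,\qquad0\le\tilde v^k-\hat v^k\le\sum_{l=k}^{k_2-1}B^l,\qquad\tilde v^k\le\hat v^k\vee4Fe.\tag{12}$$
The first inequality follows from $\hat v^k\le\hat v^{k+1}+|A^k|\le\tilde v^{k+1}+|A^k|$. The second follows by backward induction from $\hat v^{k+1}-|A^k|\le\hat v^k+B^k$. The same relation gives the induction step for the third in every coordinate with $B_j^k=0$. If $B_j^k>0$, then $\hat v_j^{k+1}\le4F$ by Lemma 3.5(i). Hence $\tilde v_j^{k+1}\le4F$, and the induction step holds again.

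Let $Y=\sum_{k=k_1}^{k_2-1}\|B^k\|_1/f_k$. By (12), the vector $\tilde v^{k_1}-\hat v^{k_1}$ has 1-norm at most $FY$ and entries at most $4F$. Its 2-norm is therefore at most $2F\sqrt Y$, and Lemma 3.2(iii) gives
$$\operatorname{dist}(\hat v^{k_1},\tilde v^{k_1})\le4\sqrt Y\le Y/2+8.$$
Inside the phase, Lemmas 3.2(iii) and 3.5 give
$$\operatorname{dist}(\tilde v^k,\tilde v^{k+1})\le(\sigma_k+2\min\{1,\ell_k\})(1+\ell_k)\le\sigma_k+8\ell_k.$$
For a step between two phases, the same lemmas and $\|B^k\|\le6f_k$ give
$$\operatorname{dist}(\hat v^k,\hat v^{k+1})\le12(1+\ell_k).$$
By Lemma 3.2(ii), joining $v^0$ to $\hat v^0$ and $\hat v^N$ to $v^N$ costs at most $\log\varrho$ in total.

We have built a chain of points from $v^0$ to $v^N$. Let $S$ be the sum of the distances along it, and put $X=2\log(f^*/\overline m)$, so that $V\le X+\log\varrho$. Lemma 3.5(iii) yields
$$S\le\frac N{\bar\kappa}+13V+20J+\frac12+\log\varrho\le\frac N{\bar\kappa}+53X+54\log\varrho+61.\tag{13}$$

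If $X\le2\log\varrho$, the lemma follows from $\operatorname{dist}(v^0,v^N)\le S$. If $\sqrt n<106$, it follows from $\operatorname{dist}(v^0,v^N)\le\sqrt n\log\varrho$. In the remaining case, note that the chain contains a point that is at least $f^*e$. Thus $S\ge\sqrt nX$ by Lemma 3.2(i), and
$$S-53X\ge\tfrac12\sqrt nX\ge\sqrt n\log\varrho\ge\operatorname{dist}(v^0,v^N).$$
Together with (13), this completes the proof. □

### 3.3. The steps of Algorithm 1

We begin with the inequality behind the choice of $h$.

**Lemma 3.7.** *Let $\pi\ge0$, $\max\pi=1$ and $0\le\beta\le\frac12$. Let $g,\bar u\in\mathbb R^n$ satisfy $\bar u\ge e$, $g\le\beta\bar u$ and $\|g\|\le2-4\beta$. Put $h=h(\pi,\beta)$, $Q=2\pi^{\mathrm T}h$ and $\zeta=g+h/\bar u$. Then*
$$0\le h\le\frac{8\pi}{\|\pi\|},\qquad Q\ge\max\left\{2,\frac{\|\pi\|}2\right\},\qquad\pi_i\|\zeta_{-i}\|^2\le Q\quad\text{for all }i.$$

*Proof.* The bounds on $h$ are immediate. If $\|\pi\|\ge4$, then $\|\zeta\|\le4$ and $Q=4\|\pi\|\ge16$, which proves the rest.

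Let $\|\pi\|<4$. Put $Q_j=2\pi_jh_j$ and $G=4(1-\beta)^2\ge\|g\|^2$. An index with $\pi_j=1$ has $Q_j=4(1-\beta)\ge\max\{2,G\}$, which gives the bound on $Q$. Next,
$$\zeta_j^2\le g_j^2+h_j(2\beta+h_j)=g_j^2+Q_j.$$
It therefore suffices to prove $\pi_i(G+Q-Q_i)\le Q$. This holds if $\pi_i=1$. Otherwise $Q-Q_i\ge G$, and
$$\begin{aligned}Q-\pi_i(G+Q-Q_i)&\ge Q_i+(1-2\pi_i)G\\&\ge4\pi_i(\pi_i-\beta)+4(1-2\pi_i)(1-\beta)^2\\&=4(\pi_i-1+\beta)^2+4\pi_i\beta(1-2\beta)\ge0.\qquad\square\end{aligned}$$

The neighborhood used by the algorithm is
$$\mathcal N(u)=\{w:\ w\le u^2,\ \|u^2-w\|\le\eta(\min u)^2\}.$$

**Lemma 3.8.** *If $xs\in\mathcal N(u^k)$, then for every $P_*(\kappa)$-matrix the $k$th step of the for loop is well defined and strictly feasible, and $x^+s^+\in\mathcal N(u^{k+1})$.*

*Proof.* Write $u=u^k$ and $u^+=u^{k+1}$. By homogeneity we may assume $m=1$.

The arc between these points has $\mathcal L+4\mathcal L_+\le\ell:=2\theta/(1+4\theta)$. Along it the smallest entry is at most $\exp(\ell)$. Hence $\|u^+-u\|\le\exp(\ell)\mathcal L$ and $\theta\beta\le\exp(\mathcal L_+)-1\le\exp(\ell)\mathcal L_+$. Since $\exp(\ell)\le1+4\theta$,
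$$\|u^+-u\|+4\theta\beta\le2\theta.$$
Thus $\beta$, $g=(u^+-u)/\theta$ and $\bar u=(u+u^+)/2$ satisfy the hypotheses of Lemma 3.7. Also $\min u\le1+2\theta$, so $\|\xi\|\le\eta(1+2\theta)^2\le2\eta$.

Let $\bar w=(u^+)^2-\xi+2\theta h$, $\zeta=g+h/\bar u$ and $\Gamma=(1-2\eta)^{-1}$. Then $w\ge u^2/\Gamma$, $\bar w\ge(u^+)^2/\Gamma$ and $\bar w-w=2\theta\bar u\zeta$. Consequently
$$z^2=\left(\frac{\bar w-w}{\sqrt{\bar w}+v}\right)^2\le\Gamma\theta^2\zeta^2.$$
From $K\theta=(1-c_0\eta)^2\le1-c_0\eta$ and $50\eta\le1$ we obtain
$$(K+50)\Gamma\theta\le1-(c_0-3)\eta.\tag{14}$$
As $\|\zeta\|\le10$, Lemma 3.1 gives $\|y\|^2\le100\theta<\min\bar w$. By (7) the step is strictly feasible, and the new deficit is
$$\xi^+=\xi-2\theta h+y^2.$$
Since $\min u^+\ge1$, it remains to show $\xi^+\ge0$ and $\|\xi^+\|\le\eta$.

If $\|\xi\|<\eta/2$, then $h=0$. Hence $\xi^+\ge0$ and $\|\xi^+\|\le\eta/2+100\theta\le\eta$.

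Otherwise let $\pi=\xi/\max\xi$. We have $2\theta h\le16\theta\xi/\|\xi\|\le\xi$, so $\xi^+\ge0$. Lemmas 3.1 and 3.7 give
$$\pi^{\mathrm T}y^2\le\Gamma\theta^2(100+KQ)\le(K+50)\Gamma\theta^2Q.$$
Using (14), $Q\ge\|\pi\|/2$ and $\|\xi\|\ge\eta/2$, we get
$$\xi^{\mathrm T}(2\theta h-y^2)\ge(\max\xi)\,\theta Q\,(c_0-3)\eta\ge\tfrac14(c_0-3)\theta^2.$$
Finally $\|2\theta h-y^2\|\le116\theta$, and therefore
$$\|\xi^+\|^2\le\theta(1+2\theta)^4-\tfrac12(c_0-3)\theta^2+116^2\theta^2\le\theta=\eta^2.\qquad\square$$

**Lemma 3.9.** *Let $xs\in\mathcal N(\sqrt\omega)$ and $0<\varepsilon\le\frac12\min\omega$. The steps of the while loop are strictly feasible, and their number is at most*
$$\frac2\eta+\left\lceil\log_2\log_2\frac{2\min\omega}\varepsilon\right\rceil,$$
*even if the $P_*(\kappa)$-matrix changes from step to step.*

*Proof.* Scale so that $\min\omega=1$. While $\xi\ge0$ and $\|\xi\|\le\eta$, we have $\|z\|^2\le t^2\|\xi\|^2/2$. Hence $\|y\|^2\le Kt^2\|\xi\|^2/2\le\theta/2$. The step is strictly feasible by (7), and $\xi^+=(1-t)\xi+y^2\ge0$.

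If $\|\xi\|>\theta$, then $\|\xi^+\|\le\|\xi\|-\theta/2$. This happens at most $2/\eta$ times. Afterwards $t=1$, and the number $K\|\xi\|/2\le\frac12$ is replaced by at most its square in each step. After $j$ further steps, $\|\xi\|\le2\cdot2^{-2^j}$. □

It remains to choose a nearly shortest curve with small $\mathcal L_+$. We use the classical taut-string construction.

**Lemma 3.10.** *There is a curve $u$ from $\sqrt{w^0}$ to $\sqrt\omega$ with $\mathcal L(u)\le\Lambda+1$ and $\mathcal L_+(u)\le3+2\log\rho$.*

*Proof.* Let $a=\sqrt{w^0}$ and $b=\sqrt\omega$, and assume $a\ne b$. Let $\underline m$ and $\overline m$ be the smallest and largest of their entries. For curves on $[0,1]$, the Cauchy–Schwarz inequality gives
$$\mathcal L(u)^2\le E(u):=\int_0^1\|\dot u\|^2dt\int_0^1\frac{dt}{(\min u)^2}.$$
Take a curve of length at most $\Lambda+1$, parametrized so that $\|\dot u\|\min u$ is constant. For this curve equality holds.

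Put $f=\min u$. Replace each $u_j$ by the minimizer of $\int\dot p^2$ over the functions $p\in H^1(0,1)$ with $p\ge f$, $p(0)=a_j$ and $p(1)=b_j$. Neither factor of $E$ increases. The minimizer is concave, since a part lying below a chord could be replaced by that chord. It is affine on every interval where it exceeds $f$.

Perform this replacement twice. In the second round the obstacle $f$ is concave, so $f\ge\underline m$. The resulting curve satisfies $\mathcal L(u)\le\Lambda+1$. With $f^*=\max f$, Lemma 3.2(i) gives
$$2\sqrt n\log(f^*/\overline m)\le\mathcal L(u)\le\sqrt n\log\rho+1,$$
and hence $f^*\le2\overline m\sqrt\rho$.

Fix $j$. Because $f$ is concave, the contact set $\{u_j=f\}$ is empty or an interval $[t_1,t_2]$. In the first case $u_j$ is affine with slope at most $\overline m$. In the second case $\dot u_j\le\dot f$ almost everywhere on $[0,t_2]$. On $(t_2,1]$ the slope is a constant $c$ with $c(1-t_2)\le\overline m$ and, by concavity, $ct_2\le f^*$. Thus $c\le\overline m+f^*$.

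Concavity also gives $t\dot u_j(t)\le u_j(t)$. Almost everywhere, therefore,
$$\max\left(\frac{\dot u}u\right)_+\le\frac{\dot f_+}f+\min\left\{\frac1t,\frac{\overline m+f^*}{\underline m}\right\}.$$
Integration gives $\mathcal L_+(u)\le\log2\rho+1+\log3\rho\le3+2\log\rho$. □

### 3.4. The optimal iteration bounds

Lemmas 3.8 and 3.9 use only the current products and the $P_*(\kappa)$ property at the current step. They therefore define product certificates: take $\mathcal N_k$ to be the set of products that Algorithm 1 can reach in $k$ steps when the matrix is allowed to vary, with zero steps after termination.

**Theorem 3.11.** *Let $n\ge3$, $\kappa\ge2$ and $0<\delta<1$. For every $w^0>0$,*
$$N_\kappa(w^0,\mathcal G_\delta)\ge\left(\kappa(\sqrt{n-1}-1)-\frac12\right)\log\frac1\delta-3\kappa.$$
*For $w^0=e$,*
$$N_\kappa(e,\mathcal G_\delta)\le\left\lceil(\kappa+C\sqrt\kappa)\sqrt n\log\frac1\delta\right\rceil.$$
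*In particular, $N_\kappa(e,\mathcal G_\delta)=(1+o(1))\,\kappa\sqrt n\log\frac1\delta$ as $\kappa,n\to\infty$, uniformly for $\delta\le\frac12$.*

*Proof.* The lower bound is Lemma 3.4 applied to the sequence (9).

For the upper bound, run the for loop along the segment from $e$ to $\sqrt\delta e$. This segment has $\mathcal L=\frac12\sqrt n\log\frac1\delta$ and $\mathcal L_+=0$. By Lemma 3.8 the loop ends with $xs\le\delta e$ after $\lceil(1+\frac1{4\theta})\sqrt n\log\frac1\delta\rceil$ steps. Finally,
$$1+\frac1{4\theta}=1+\frac14(\sqrt K+c_0)^2\le\kappa+C\sqrt\kappa.\qquad\square$$

**Theorem 3.12.** *There is an absolute constant $C$ such that, for all $n\ge2$, $\kappa\ge0$, $w^0,\omega>0$ and $0<\varepsilon\le\frac12\min\omega$,*
$$N_\kappa(w^0,\mathcal B_\varepsilon)\ge\max\left\{2\kappa,\tfrac14\right\}(\Lambda-C\log2\rho)$$
*and*
$$N_\kappa(w^0,\mathcal B_\varepsilon)\le\left(2\kappa+C\sqrt{1+\kappa}\right)(\Lambda+C\log2\rho)+\log_2\log_2\frac{2\min\omega}\varepsilon.$$
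*The upper bound also bounds the number of steps of Algorithm 1, with the curve of Lemma 3.10, on every $P_*(\kappa)$-WLCP with a strictly feasible start satisfying $x^0s^0=w^0$.*

*Proof.* A certificate of length $N$ gives a sequence (9) with $\|w^N-\omega\|\le\frac12\min\omega$. Then $\omega/2\le w^N\le3\omega/2$, and Lemma 3.2(iii) gives $\operatorname{dist}(v^N,\sqrt\omega)\le1$. Lemma 3.6 applies with $\varrho\le3\rho$, so
$$\Lambda\le N/\bar\kappa+160\log3\rho+62.$$
This is the lower bound.

With the curve of Lemma 3.10, the for loop has at most $\lceil(2+\frac1{2\theta})(\Lambda+13+8\log\rho)\rceil$ steps, and it ends in $\mathcal N(\sqrt\omega)$ by Lemma 3.8. We have $2+\frac1{2\theta}\le2\kappa+C\sqrt{1+\kappa}$ and $2/\eta\le C\sqrt{1+\kappa}$. Adding the bound of Lemma 3.9 and enlarging $C$ proves the upper bound. □

## 4. Examples

We evaluate the bounds analytically on three problems. The constants in Theorem 3.12 are large, so the first two conclusions are for large $n$. In these two we omit the $\log\log$ term.

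**Problem 1.** Let $w^0=e$ and $\omega_j=j/n$. This is a deterministic version of the uniformly random weights used in the experiments of [3], and $\rho=n$. Along the curve $\sqrt\omega\vee te$, at most $nt^2$ entries move at time $t$. Together with Lemma 3.2(i), this gives
$$\frac{\sqrt n}2\log\frac{2n}{n+1}\le\Lambda\le\sqrt n.$$
The best certificate therefore has length $\Theta((1+\kappa)\sqrt n)$. The bound stated in [3] is $(1+4\kappa)n^{3/2}$ times a logarithm.

**Problem 2.** Let $n=2p$ and $R\ge1$. Let $w^0$ have $p$ entries equal to $1$ and $p$ entries equal to $R^2$, and let $\omega=w^0/2$. Then $\rho=2R^2$.

Every curve from $\sqrt{w^0}$ to $\sqrt\omega$ has Euclidean length at least $R\sqrt p/4$. After Euclidean length $t$, the mean of the $p$ initially small entries is at most $1+t/\sqrt p$. Hence
$$\sqrt p\log(1+R/4)\le\Lambda\le\sqrt n\log\rho.$$
The best certificate has length $\Theta((1+\kappa)\sqrt n\log\rho)$, although every product only has to be halved. Thus the factor $\rho$ in [3] can be reduced to $\log\rho$, and product certificates cannot reduce it further.

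**Problem 3.** Let $n=2$ and $w^0=e$. We show that
$$N_\kappa(e,\mathcal G_\delta)\le2\left\lceil\sqrt{2K}\log\tfrac1\delta\right\rceil.$$

Suppose $w=\mu e$. Take $z=-tv$ and $\alpha=1$, where $t=1/(2\sqrt{2K})$. Lemma 3.1 gives $\|y\|\le\sqrt\mu/2<(1-t)\sqrt\mu$. The step is strictly feasible, and the new products are at most $(1-t)^2\mu$.

If they differ, say $w_1<w_2$, take a second step with $r=(1,0)^{\mathrm T}$. Then $\Delta x_2\Delta s_2\le0$, and (1) forces $\Delta x_1\Delta s_1\ge0$. As $\alpha$ grows from $0$, the first product increases without bound and the second does not increase. Stop when they become equal. Both have stayed positive, so the step is strictly feasible.

Two steps thus lead from $\mu e$ to $\mu'e$ with $\mu'\le\exp(-2t)\mu$, which proves the bound. Linear dependence on $\kappa$ for gap reduction therefore begins exactly in dimension three.

## 5. Conclusions

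We have determined the leading term of the best iteration bound that can be proved one Newton step at a time from the complementarity products. It is $2\kappa\Lambda$ for $P_*(\kappa)$-WLCP when $\kappa$ and $\Lambda/\log2\rho$ are large. It is $\kappa\sqrt n\log(1/\delta)$ for gap reduction from a central point when $\kappa$ and $n$ are large. No choice of AET function, including those suggested in [3], and no choice of kernel function, neighborhood or line search improves these terms within this method of proof.

The matrices of Lemma 3.3 change from step to step, so our results are consistent with the faster fixed-instance bound of [14]. A natural next question is the optimal power of $\kappa$ for certificates that treat a fixed number of consecutive steps together. It also remains to find the exact leading constant in Theorem 3.11 for each fixed $n\ge3$, which lies between $\sqrt{n-1}-1$ and $\sqrt n$.
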